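# Shallow Parallel Layer Normalization Beyond the Classical Approximation Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks with one hidden layer of $N$ parallel Layer Normalization (LN) groups are known to approximate the unit ball of $W^{s,\infty}$ in $d$ variables with uniform error $O(N^{-s/d})$. We show that this rate is not optimal. For $d\ge3$, groups of four neurons achieve error $O\big((N\log N/\log\log N)^{-s/d}\big)$. Groups of three suffice when LN has its usual stabilizing constant. For $d=2$ we obtain a smaller, but still unbounded, improvement. We also prove a lower bound of order $(N\log N)^{-s/d}$ for every group size, with no restriction on the weights. For $d\ge3$, these results determine the number of groups needed for a given accuracy up to a $\log\log$ factor.

## 1 Introduction

Layer Normalization can serve as the only nonlinearity of a neural network. Ni et al. (2025) introduced Parallel Layer Normalization (PLN), which normalizes small groups of neurons separately. They proved that one group is not universal, while $N$ groups approximate $s$-smooth functions of $d\ge2$ variables at the rate $N^{-s/d}$ (their Theorems 4.1 and 4.3).

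Their proof makes each group imitate a scalar activation, so it inherits the classical rate for scalar activations. A group, however, can depend on several linear forms at once. It is natural to ask whether this freedom improves the rate, and by how much.

We show that it does. Let $E_N$ be the worst-case error with $N$ groups. For $d\ge3$ and groups of size at least four, we prove

$$
c\left(\frac1{N\log N}\right)^{s/d}\le E_N\le C\left(\frac{\log\log N}{N\log N}\right)^{s/d}.
$$

The upper bound (Theorem 4.1) rests on a general lemma about sparse approximation. If a dictionary of effective dimension $D$ has small fourth moments, then $o(D)$ of its elements approximate every target. A bounded number of LN groups can form a thin tube, and tubes satisfy the moment condition.

The difficulty in the lower bound (Theorem 4.2) is that a network is a sum of $N$ square-root terms with unbounded coefficients. Eliminating the roots costs degree $2^N$, and cancellation prevents us from approximating them one at a time. We use a differential equation to recover the signs of the network from polynomials of degree $N^{O(1)}$.

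## 2 Related Work

### 2.1 Approximation Rates and Normalization

Mhaskar (1996) obtained the rate $N^{-s/d}$ for shallow networks with smooth activations; see also Pinkus (1999). Li, Mao and Xu (2026) and Fu and Wang (2026) attain it with prescribed or random inner weights. It cannot be improved when the parameters depend continuously on the target (DeVore, Howard and Micchelli, 1989).

Without continuity, lower bounds of order $(N\log N)^{-s/d}$ are known for piecewise polynomial activations (Maiorov and Meir, 2000). Mao, Siegel and Xu (2024) describe the resulting logarithmic gap for ReLU$^k$ networks as an open problem. Faster rates are available with depth (Yarotsky, 2018) or with specially constructed activations (Maiorov and Pinkus, 1999). Our construction uses one hidden layer and standard LN.

Ni et al. (2024) studied the classification capacity of deep LN networks, and Ni et al. (2026) studied normalization placed next to an activation. For shallow PLN networks, we know of no earlier improvement on the rate of Ni et al. (2025), and of no lower bound with the same exponent.

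### 2.2 Origins of the Proof Techniques

Random or specially designed dictionaries are known to save a factor logarithmic in their size (Jeong and Kim, 2009; Mulayoff and Michaeli, 2018). Our dictionary is imposed by the architecture, so we need a checkable criterion. Its proof adapts the replacement argument of Zhai (2018), which compares Gaussian-smoothed densities one summand at a time. We take geometrically varying coefficients from sparse regression codes (Venkataramanan, Sarkar and Tatikonda, 2014), and we use the standard leverage-score change of density. The link between multivariate nonlinearities and the $k$-plane transform appears in Parhi and Unser (2023).

Our lower bound follows the sign-counting method of Warren (1968). Binyamini et al. (2026) used Wronskians and the Frobenius factorization to count the real zeros of one sum of radicals. We use the same factorization to control analytic continuation uniformly in the parameters.

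## 3 Preliminaries and Parallel Layer Normalization

### 3.1 Networks and Approximation Error

For $h\in\mathbb R^{n_s}$, let $\bar h$ be $h$ with its mean subtracted. For $\varepsilon\ge0$ set

$$
\mathrm{LN}_\varepsilon(h)=\frac{\bar h}{\sqrt{|\bar h|^2/n_s+\varepsilon}},\qquad 0/0:=0 .
$$

**Definition 3.1 (Shallow PLN-Nets).** The class $\mathcal P_N$ consists of the functions

$$
f(x)=b_0+\sum_{i=1}^N v_i^\top\mathrm{LN}_\varepsilon(W_ix+b_i),\qquad x\in\mathbb R^d,
$$

with arbitrary real parameters. The pair $(n_s,\varepsilon)$ is *admissible* if $n_s\ge4$, or if $n_s=3$ and $\varepsilon>0$.

Let $B^d$ be the Euclidean unit ball, let $s\ge1$ be an integer, and let $\mathcal B^s$ be the unit ball of $W^{s,\infty}(B^d)$. Define

$$
E_N=\sup_{f^*\in\mathcal B^s}\ \inf_{f\in\mathcal P_N}\|f-f^*\|_{L^\infty(B^d)} .
$$

Constants $c,C>0$ depend only on $d$ and $s$ and may change between lines. We write $\hat u(\xi)=\int u(x)e^{-i\xi\cdot x}dx$.

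### 3.2 Structural Properties of One Group

Put

$$
\Phi(y)=\frac{y_1}{\sqrt{1+|y|^2}}\quad(y\in\mathbb R^2),\qquad \phi(t)=\Phi(t,0).
$$

Ni et al. (2025) represent $\phi$ by one group. Their construction extends to $\Phi$.

**Lemma 3.1.** *If $(n_s,\varepsilon)$ is admissible, one group represents any multiple of $\Phi(Ax+b)$, where $A\in\mathbb R^{2\times d}$ and $b\in\mathbb R^2$.*

*Proof.* Choose orthonormal vectors $e_j$ with mean zero. If $\varepsilon>0$, take $h=\sqrt{n_s\varepsilon}\,(y_1e_1+y_2e_2)$. If $\varepsilon=0$, take $h=y_1e_1+y_2e_2+e_3$. In both cases $e_1^\top\mathrm{LN}_\varepsilon(h)=\sqrt{n_s}\,\Phi(y)$. ∎

For the lower bound, let $\mathcal R_N$ be the class of sums $\sum_{i=1}^Np_i/\sqrt{q_i}$, where $p_i$ is affine and $q_i\not\equiv0$ is a nonnegative polynomial of degree at most two. Up to null sets, Definition 3.1 gives $\mathcal P_N\subseteq\mathcal R_{N+1}$ for every $n_s$ and $\varepsilon$.

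## 4 Approximation Rates of Shallow PLN Networks

We first state the sparse approximation lemma, then construct a dictionary from LN groups, and finally give the two rate theorems.

### 4.1 Sparse Approximation by LN Groups

**Lemma 4.1 (Sparse approximation from a fourth moment).** *There are absolute constants $C,R_0$ with the following property. Let $\mu$ be a probability measure, and let $\omega\mapsto a_\omega$ be a bounded measurable map into a separable real Hilbert space $H$. Let $D$ be an integer, $R_0\le R\le D$, and $R^{-1/20}\le\eta\le1/2$. Assume:*

1. *$\|\int h\,a_\omega\,d\mu\|_H\le\|h\|_{L^2(\mu)}$ for all $h\in L^2(\mu)$.*
2. *$\int\operatorname{dist}(a_\omega,V)^2d\mu\le\eta^2D$ for some subspace $V$ of dimension at most $D$.*
3. *$\iint\langle a_\omega,a_{\omega'}\rangle^4d\mu\,d\mu\le D^3/R$.*

*Then every $g=\int h\,a_\omega\,d\mu$ is within $C\eta\sqrt{\log R}\,\|h\|_{L^2(\mu)}$ of a linear combination of at most $CD\log(1/\eta)/\log R$ of the atoms $a_\omega$.*

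The proof is in Appendix A.1.

To define our atoms, fix $d\ge2$ and a large real number $n$. Let $\psi=\partial_1^{d+1}\Phi$ and $J_\ell=\operatorname{diag}(1,1/\ell)$, and set

$$
a_\omega(x)=c_0\,n^{1+d/2}\ell^{-1/2}\,\psi\big(nJ_\ell(Ux-b)\big),\qquad\omega=(\ell,U,b).\tag{1}
$$

Under $\mu$, the three parameters are independent:

- $U\in\mathbb R^{2\times d}$ is a uniformly random matrix with orthonormal rows.
- $b$ is uniform on the disc $|b|\le2$.
- $\ell=1$ if $d\ge3$. If $d=2$, then $\ell$ is uniform on the powers of two in $[1,n^{1/4}]$.

By finite differences and Lemma 3.1, each atom is a uniform limit of networks with $d+2$ admissible groups. Let $\Omega=\{|x|<2\}$, and let $H$ be $H^d(\Omega)$ with the norm

$$
\|u\|_H^2=\sum_{|\alpha|\le d}n^{-2|\alpha|}\|\partial^\alpha u\|_{L^2(\Omega)}^2 .
$$

**Lemma 4.2 (The tube dictionary).** *For a suitable $c_0=c_0(d)>0$, the atoms (1) have the following properties.*

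*(a) Condition 1 of Lemma 4.1 holds.*

*(b) For each $\lambda\ge1$, some subspace $V$ of dimension at most $(3\lambda n)^d$ satisfies $\int\operatorname{dist}(a_\omega,V)^2d\mu\le C(n^de^{-\lambda/8}+1)$.*

*(c) The integral $\iint\langle a_\omega,a_{\omega'}\rangle^4d\mu\,d\mu$ is at most $Cn^{3d-1/2}$ if $d\ge3$, and at most $Cn^{6}/\log n$ if $d=2$.*

*(d) Let $g$ be a real Schwartz function with $\hat g$ supported in $0<t_0n\le|\xi|\le t_1n$. Put $\Xi=t_0^{-d/2}e^{3t_1/2}\|g\|_{L^2(\mathbb R^d)}$. Then some $h$ satisfies*

$$
\|h\|_{L^2(\mu)}\le C\Xi,\qquad\Big\|g-\int h\,a_\omega\,d\mu\Big\|_{L^\infty(B^d)}\le Cn^{-1/2}\Xi .
$$

The proof is in Appendix A.2.

### 4.2 Approximation Beyond the Classical Rate

Define

$$
\Gamma_d(N)=\frac{\log N}{\log\log N}\quad(d\ge3),\qquad\Gamma_2(N)=\frac{\log\log N}{\log\log\log N}.
$$

**Theorem 4.1 (Improved approximation by shallow PLN-Nets).** *Let $d\ge2$ and $s\ge1$, and let $(n_s,\varepsilon)$ be admissible. For all $N\ge N_0(d,s)$,*

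$$
E_N\le C\big(N\,\Gamma_d(N)\big)^{-s/d}.
$$

*In particular, $E_N=o(N^{-s/d})$.*

*Proof Sketch.* Step 1: Discard the frequencies above $m$, and approximate the lowest frequencies by a scalar network. Step 2: Approximate the remaining band in $H$ with $O(m^d/\Gamma_d(m))$ atoms, using Lemmas 4.1 and 4.2. Step 3: Add a small scalar network that converts the error in $H$ into a uniform error. Appendix A.3 contains the full proof.

### 4.3 Limits of Shallow PLN-Nets

**Theorem 4.2 (Lower bound for unrestricted weights).** *Let $d,s\ge1$ and $N\ge2$. There is $f^*\in\mathcal B^s$ such that every $f\in\mathcal R_{N+1}$ satisfies*

$$
|f-f^*|\ge c\,(N\log N)^{-s/d}
$$

*on a subset of $B^d$ of measure at least $c$. Hence $E_N\ge c(N\log N)^{-s/d}$, uniformly in $n_s$ and $\varepsilon$.*

*Proof Sketch.* Step 1: Good approximation would reproduce most entries of every sign vector on $M$ small cubes. Step 2: Along most lines from a common base point, the sign of the network is the sign of a low-degree polynomial in its parameters. Step 3: Counting sign vectors gives $M=O(N\log N)$. Appendix B contains the full proof.

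Inverting the two bounds gives the following corollary.

**Corollary 4.1 (Required number of groups).** *Let $d\ge3$ and $1\le p\le\infty$, and let $(n_s,\varepsilon)$ be admissible. Let $N(\tau)$ be the least number of groups that approximates every member of $\mathcal B^s$ within $\tau$ in $L^p(B^d)$. For small $\tau$,*

$$
c\,\frac{\tau^{-d/s}}{\log(1/\tau)}\le N(\tau)\le C\,\frac{\tau^{-d/s}\log\log(1/\tau)}{\log(1/\tau)}.
$$

**Summary.** Groups that depend on two linear forms already beat the classical rate. For $d\ge3$, larger groups can reduce the number of groups by at most a further $\log\log$ factor.

## 5 Conclusion

The rate that shallow PLN-Nets inherit from scalar activations is not their true rate. The exponent $s/d$ is optimal, but the multivariate form of LN yields an additional gain, which is nearly a full logarithm in dimension three and above.

**Limitations and Future Work.** A $\log\log$ gap remains for $d\ge3$, and the gap is larger for $d=2$. For $n_s=3$ and $\varepsilon=0$, we prove the lower bound but do not improve the upper bound of Ni et al. (2025). Our construction is an existence result: it may use large weights, and its parameters depend discontinuously on the target. We do not decide whether standard scalar activations admit a similar gain.

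## A Mathematical Proofs in Sections 4.1 and 4.2

### A.1 Proof of Lemma 4.1

Set $\gamma=\log R/(48D)$. A prime on a random vector denotes an independent copy. The letter $G$ denotes a standard Gaussian vector independent of all others. We first compare one random summand with a Gaussian one.

**Lemma A.1.** *Let $Z$ be a random vector in $\mathbb R^k$, with $k\le2D$, such that*

$$
\mathbb EZ=z,\quad\mathbb EZZ^\top=I,\quad|Z|^2\le6D,\quad\mathbb E\langle Z,Z'\rangle^4\le9\eta^{-8}D^3/R.
$$

*Let $\tilde Z\sim\mathcal N(z,I)$. If $R_0$ is large enough, every $1$-Lipschitz function $F$ satisfies*

$$
\big|\mathbb EF(G+\sqrt\gamma Z)-\mathbb EF(G+\sqrt\gamma\tilde Z)\big|\le\eta\sqrt\gamma .
$$

*Proof.* Relative to the law of $G$, the vector $G+\sqrt\gamma Z$ has density

$$
p_Z(y)=\mathbb E\exp\big(\sqrt\gamma\langle y,Z\rangle-\gamma|Z|^2/2\big).
$$

The Gaussian Poincaré inequality gives $\operatorname{Var}F(G)\le1$. By Cauchy–Schwarz, the difference in the lemma is therefore at most $\Delta$, where $\Delta^2=\mathbb E(p_Z(G)-p_{\tilde Z}(G))^2$.

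For independent $X$ and $Y$, Gaussian integration gives $\mathbb E\,p_X(G)p_Y(G)=\mathbb Ee^{\gamma\langle X,Y\rangle}$. Expanding the exponentials yields

$$
\Delta^2=\sum_{j\ge0}\frac{\gamma^j}{j!}\big|\mathbb EZ^{\otimes j}-\mathbb E\tilde Z^{\otimes j}\big|^2 .
$$

The exponential moment bounds below justify the expansion. The terms $j=0,1$ vanish. Since $|z|\le1$, the term $j=2$ is at most $\gamma^2$. Using $|\mathbb EZ^{\otimes j}|^2=\mathbb E\langle Z,Z'\rangle^j$, the remaining terms sum to at most

$$
2\gamma^3\,\mathbb E\Big[|\langle Z,Z'\rangle|^3e^{\gamma|\langle Z,Z'\rangle|}+|\langle\tilde Z,\tilde Z'\rangle|^3e^{\gamma|\langle\tilde Z,\tilde Z'\rangle|}\Big].
$$

In the first summand, the exponential is at most $e^{6\gamma D}=R^{1/8}$. Since $\mathbb E\langle Z,Z'\rangle^2=k$, Cauchy–Schwarz gives

$$
\mathbb E|\langle Z,Z'\rangle|^3\le5\eta^{-4}D^2R^{-1/2}.
$$

For the second summand, use

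$$
\mathbb Ee^{u\langle\tilde Z,\tilde Z'\rangle}=(1-u^2)^{-k/2}e^{u|z|^2/(1-u)},\qquad|u|<1.
$$

This is bounded by an absolute constant at $u=\pm D^{-1/2}$. As $\gamma\le D^{-1/2}/2$, the second summand has expectation at most $CD^{3/2}$.

Since $D\ge R$, we conclude that $\Delta^2/\gamma\le C(\log R)^2\eta^{-4}R^{-3/8}$. This is at most $\eta^2$ for large $R$, because $\eta^6\ge R^{-3/10}$. ∎

*Proof of Lemma 4.1.* We may assume $\|h\|_{L^2(\mu)}=1$. Write $\mathcal S_T$ for the linear combinations of at most $T$ atoms.

**Step 1: Reduce to finite dimension.** Let $\Sigma=\int a_\omega\otimes a_\omega\,d\mu$. Condition 1 says that $\|\Sigma\|\le1$. By condition 2, the eigenvalues after the largest $D$ sum to at most $\eta^2D$.

Let $P$ be the spectral projection onto the eigenvalues greater than $\eta^2$, and let $k$ be its rank. Then

$$
k\le2D,\qquad\operatorname{tr}\big((I-P)\Sigma\big)\le2\eta^2D,\qquad\|(I-P)g\|\le\eta.\tag{2}
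$$

If $k=0$, the zero vector is a sufficient approximation. Otherwise let $A=\Sigma^{-1/2}P$, so that $\|A\|\le1/\eta$, and identify $PH$ with $\mathbb R^k$.

**Step 2: Sample an atom.** Define the probability density

$$
\beta(\omega)=\tfrac13\big(1+h(\omega)^2+|Aa_\omega|^2/k\big).
$$

Draw $\omega$ from $\beta\,d\mu$. Then draw a sign $\varsigma$ with conditional mean $h(\omega)/\sqrt{3\beta(\omega)}$, which lies in $[-1,1]$. Put $X=\varsigma a_\omega/\sqrt{\beta(\omega)}$ and $Z=AX$. Then

$$
\mathbb EX=g/\sqrt3,\qquad\mathbb EX\otimes X=\Sigma,\qquad\mathbb EZZ^\top=I,\qquad|Z|^2\le3k.
$$

Since $\beta\ge1/3$, condition 3 gives

$$
\mathbb E\langle Z,Z'\rangle^4=|A^{\otimes4}\mathbb EX^{\otimes4}|^2\le\eta^{-8}\,\mathbb E\langle X,X'\rangle^4\le9\eta^{-8}D^3/R .
$$

Thus Lemma A.1 applies with $z=Ag/\sqrt3$.

**Step 3: Replace the atoms by Gaussians.** Let $T$ be the least integer with $\tau:=(1+\gamma)^{T/2}\ge1/\eta$. Then $T\le CD\log(1/\eta)/\log R$. Set $w_t=\sqrt\gamma\,(1+\gamma)^{(t-1)/2}$ and $W=\sum_{t=1}^Tw_t$. Summing geometric series gives

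$$
1+\sum_{j\le t}w_j^2=(1+\gamma)^t,\qquad W\ge\frac{2(\tau-1)}{\sqrt\gamma}\ge\frac\tau{\sqrt\gamma}.
$$

Take independent copies $X_t$ of $X$ and $\tilde Z_t$ of $\tilde Z$, and let

$$
Y_t=G+\sum_{j\le t}w_j\tilde Z_j+\sum_{t<j\le T}w_jAX_j .
$$

The function $F(y)=\operatorname{dist}(\Sigma^{1/2}y,\mathcal S_T)$ is $1$-Lipschitz on $PH$. The Gaussian part common to $Y_{t-1}$ and $Y_t$ has covariance $(1+\gamma)^{t-1}I$. Conditioning on $X_{t+1},\dots,X_T$ and rescaling Lemma A.1, we get

$$
|\mathbb EF(Y_t)-\mathbb EF(Y_{t-1})|\le\eta w_t .
$$

The sum $S=\sum_tw_tX_t$ belongs to $\mathcal S_T$, so $F(Y_0)\le|G|+\|(I-P)S\|$. Bounding the mean and the variance of $(I-P)S$ by (2) gives

$$
\mathbb EF(Y_0)\le\sqrt{2D}+\eta W+\tau\eta\sqrt{2D}.
$$

The vector $Y_T$ has the law of $Wz+\tau G$. Therefore

$$
\mathbb EF(Wz+\tau G)\le2\eta W+2\tau\eta\sqrt{2D}\le C\eta W\sqrt{\log R}.
$$

**Step 4: Cancel the Gaussian.** For every value of $G$,

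$$
\operatorname{dist}(2W\Sigma^{1/2}z,\mathcal S_{2T})\le F(Wz+\tau G)+F(Wz-\tau G).
$$

Take expectations and divide by $2W$. Since $\Sigma^{1/2}z=Pg/\sqrt3$, the last bound in (2) yields $\operatorname{dist}(g,\mathcal S_{2T})\le C\eta\sqrt{\log R}$. ∎

### A.2 Proof of Lemma 4.2

**Step 1: Compute the profile.** Put $q=1+|y|^2$. Since $\psi=\partial_1^{d+2}\sqrt q$, the function $\psi$ and each of its derivatives are $O((1+|y|)^{-d-1})$.

The Laplacian of $\sqrt q$ is $q^{-1/2}+q^{-3/2}$. These two terms have the classical Fourier transforms $2\pi e^{-|\zeta|}/|\zeta|$ and $2\pi e^{-|\zeta|}$ on $\mathbb R^2$. Hence

$$
|\hat\psi(\zeta)|=2\pi|\zeta_1|^{d+2}(1+|\zeta|)e^{-|\zeta|}|\zeta|^{-3}.
$$

**Step 2: Derive a Plancherel identity.** Let $d\omega$ extend $\mu$ to all $b\in\mathbb R^2$, with the same constant density in $b$. For a Schwartz function $u$, put $\mathcal Tu(\omega)=\int_{\mathbb R^d}u\,a_\omega\,dx$. Its Fourier transform in $b$ has modulus

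$$
c_0\,n^{d/2-1}\ell^{1/2}\,|\hat u(U^\top\zeta)|\,|\hat\psi(\zeta_1/n,\ell\zeta_2/n)| .
$$

The vector $U^\top\zeta$ is uniform on the sphere of radius $|\zeta|$. Plancherel's theorem and polar coordinates therefore give

$$
\int|\mathcal Tu|^2d\omega=(2\pi)^{-d}\int|\hat u(\xi)|^2\rho(|\xi|/n)\,d\xi.\tag{3}
$$

Here $\rho$ is the average over $\ell$ of

$$
\rho_\ell(t)=c_d\,c_0^2\,t^d\int_0^{2\pi}(\cos\theta)^{2d+4}(1+t\nu)^2e^{-2t\nu}\,\frac{\ell\,d\theta}{\nu^6},\qquad\nu=\sqrt{\cos^2\theta+\ell^2\sin^2\theta}.
$$

We have $\nu\ge1$ and $\int_0^{2\pi}\ell\nu^{-2}d\theta=2\pi$. Also $\nu\le\sqrt2$ and $\cos\theta\ge\cos1$ when $|\theta|\le1/\ell$. Thus, uniformly in $\ell$,

$$
c\,c_0^2\,t^de^{-3t}\le\rho_\ell(t)\le C\,c_0^2\,t^de^{-t}.\tag{4}
$$

**Step 3: Prove (a).** Let $g=\int h\,a_\omega\,d\mu$ and $|\alpha|\le d$. By (3) and (4),

$$
n^{-|\alpha|}\Big|\int u\,\partial^\alpha g\Big|=n^{-|\alpha|}\Big|\int h\,\mathcal T(\partial^\alpha u)\,d\mu\Big|\le Cc_0\|h\|_{L^2(\mu)}\|u\|_{L^2}.
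$$

Duality gives (a) when $c_0$ is small, and we now fix such a $c_0$. The same argument applies when $\mu$ is conditioned on $\ell$.

**Step 4: Prove (b).** Choose $\chi\in C_c^\infty((-\pi,\pi)^d)$ equal to one on $\Omega$. Let $c_j(\omega)$, for $j\in\mathbb Z^d$, be the Fourier coefficients of $\chi a_\omega$. Apply (3) to $u=\chi e^{-ij\cdot x}$, and split the integral at $|\xi|=|j|/2$. For $j\ne0$ this gives

$$
\int|c_j|^2d\mu\le C\big(e^{-|j|/(4n)}+|j|^{-3d-1}\big).
$$

Let $V$ consist of the real trigonometric polynomials with frequencies $|j|\le\lambda n$. By Parseval's identity,

$$
\int\operatorname{dist}(a_\omega,V)^2d\mu\le C\sum_{|j|>\lambda n}(|j|/n)^{2d}\int|c_j|^2d\mu\le C(n^de^{-\lambda/8}+1).
$$

**Step 5: Prove (c).** Write $a=a_\omega$, $a'=a_{\omega'}$ and $\Psi(y)=(1+|y|)^{-3}$. Step 1 gives

$$
|\langle a,a'\rangle|\le\frac{Cn^{d+2}}{\sqrt{\ell\ell'}}\int_\Omega\Psi\big(nJ_\ell(Ux-b)\big)\Psi\big(nJ_{\ell'}(U'x-b')\big)\,dx.\tag{5}
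$$

In particular, $\|a\|_H^2\le Cn^d$. The adjoint form of (a) then gives

$$
\int\langle a,a'\rangle^2d\mu(\omega')\le Cn^d,\tag{6}
$$

and this also holds conditionally on $\ell'$.

*Case $d=2$.* If $\ell\le\ell'$, bound the second factor in (5) by one. This gives $\langle a,a'\rangle^2\le Cn^4\ell/\ell'$. By (6), the fourth moment is at most

$$
Cn^6\,\mathbb E\min(\ell/\ell',\ell'/\ell)\le Cn^6/\log n .
$$

*Case $d\ge3$.* Let $\vartheta=\max\{|U'v|:v\in\ker U,\ |v|=1\}$. This is the sine of the largest principal angle between the two row spaces. Integrating (5) first along a maximizing direction $v$ gives $|\langle a,a'\rangle|\le Cn^d/(n\vartheta)$. By (6), the pairs with $\vartheta\ge n^{-3/4}$ contribute at most $Cn^{3d-1/2}$.

The Grassmannian of two-planes has dimension $2(d-2)$, so $\vartheta<n^{-3/4}$ has probability at most $Cn^{-3(d-2)/2}$. For fixed $U,U',b$, inequality (5) gives $\int|\langle a,a'\rangle|\,db'\le Cn^{d-2}$. Since $|\langle a,a'\rangle|\le Cn^d$, it follows that $\int\langle a,a'\rangle^4db'\le Cn^{4d-2}$. These pairs therefore contribute at most

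$$
Cn^{3d-(d-2)/2}\le Cn^{3d-1/2}.
$$

**Step 6: Prove (d).** Define the real Schwartz function $u$ by $\hat u=\hat g/\rho(|\cdot|/n)$, and let $h=\mathcal Tu$. By (3) and (4), $\|h\|_{L^2(d\omega)}\le C\Xi$.

Polarizing (3) gives $\int h\,\mathcal Tv\,d\omega=\int gv\,dx$ for every real Schwartz function $v$. Since $\int a_\omega(x)^2d\omega\le Cn^d$ for all $x$, Fubini's theorem applies. It shows that $g(x)=\int h\,a_\omega(x)\,d\omega$ almost everywhere.

If $x\in B^d$ and $|b|>2$, then $|nJ_\ell(Ux-b)|\ge n^{3/4}$. Hence

$$
\int_{|b|>2}a_\omega(x)^2d\omega\le Cn^d\int_{|y|\ge n^{3/4}}\psi(y)^2dy\le Cn^{-d/2}\le Cn^{-1}.
$$

Cauchy–Schwarz now bounds the contribution of $|b|>2$ by $Cn^{-1/2}\Xi$. ∎

### A.3 Proof of Theorem 4.1

We use two known results. A $\phi$-network of width $K$ is a function $b_0+\sum_{i\le K}c_i\phi(w_i\cdot x+b_i)$. It belongs to $\mathcal P_K$ by Lemma 3.1.

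**Theorem A.1 (Mhaskar, 1996; Pinkus, 1999, Theorem 6.8).** *Let $d\ge2$ and let $r\ge1$ be an integer. Every $u\in W^{r,\infty}(B^d)$ is within $C_{d,r}K^{-r/d}\|u\|_{W^{r,\infty}}$ of a $\phi$-network of width $K$, uniformly on $B^d$.*

**Theorem A.2 (Mao, Siegel and Xu, 2024, Corollary 1 with $k=0$, rescaled to $\Omega$).** *Let $r=(d+1)/2$. Every $u\in H^r(\Omega)$ is within $C_dK^{-r/d}\|u\|_{H^r(\Omega)}$, in $L^\infty(\Omega)$, of a linear combination of $K$ functions $\mathbf 1_{\{w\cdot x+b>0\}}$.*

Theorem A.2 also holds for $\phi$-networks if the error is measured on $B^d$. To see this, take the probability density proportional to $(1+|x|^2)^{-(d+2)/2}$. Its one-dimensional marginals equal $\phi'/2$. Convolution with a dilate of this density therefore turns the approximant into a $\phi$-network of the same width. The approximant is bounded and $u$ is continuous, so the additional error on $B^d$ tends to zero as the density concentrates.

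*Proof of Theorem 4.1.* Let $m$ be large. Set $R=m^{1/3}$ if $d\ge3$, and $R=\sqrt{\log m}$ if $d=2$. Put

$$
L=\log R,\qquad n=\frac m{\log L},\qquad\eta=L^{-(2d+s+2)},\qquad K=\lceil m^d/L\rceil .
$$

**Step 1: Split the target.** Extend $f^*$ to a function supported in $\Omega$ whose $W^{s,\infty}(\mathbb R^d)$ norm is at most $C$. Fix a smooth radial cutoff $\chi_0$ that equals one for $|\xi|\le1$ and zero for $|\xi|\ge2$. Define $f_r$ by $\hat f_r=\chi_0(\cdot/r)\widehat{f^*}$. For $r\ge1$, the usual convolution estimates give

$$
\|f^*-f_r\|_{L^2}+\|f^*-f_r\|_{L^\infty}\le Cr^{-s},\qquad\|f_r\|_{W^{2s,\infty}}\le Cr^s .
$$

Discard $f^*-f_m$, at a cost of $Cm^{-s}$. By Theorem A.1, $K$ groups approximate $f_{m/L}$ with error at most

$$
C(m/L)^sK^{-2s/d}\le Cm^{-s}L^{-s+2s/d}\le Cm^{-s}.
$$

It remains to approximate $g=f_m-f_{m/L}$. This is a Schwartz function with $\|g\|_{L^2}\le CL^sm^{-s}$.

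**Step 2: Approximate $g$ in $H$.** Apply Lemma 4.2(d) with $t_0=1/L$ and $t_1=2\log L$. Since $d/2+3\le2d$, we obtain $g_1=\int h\,a_\omega\,d\mu$ with

$$
\|h\|_{L^2(\mu)}\le CL^{2d+s}m^{-s},\qquad\|g-g_1\|_{L^\infty(B^d)}\le Cm^{-s}.
$$

Take $\lambda=16\log(1/\eta)$ and $D=\lceil(3\lambda n)^d\rceil$, so that $D\asymp m^d$. For large $m$ we have $R_0\le R\le D$ and $R^{-1/20}\le\eta\le1/2$. Parts (a) and (c) of Lemma 4.2 give conditions 1 and 3 of Lemma 4.1. Part (b) gives condition 2, because $C(n^d\eta^2+1)\le\eta^2D$.

Lemma 4.1 now provides a combination $S$ of at most $Cm^d\log L/L$ atoms with

$$
\|g_1-S\|_H\le C\eta\sqrt L\,L^{2d+s}m^{-s}\le CL^{-1}m^{-s}.
$$

**Step 3: Correct the residual uniformly.** Let $r=(d+1)/2\le d$. Interpolation between $L^2(\Omega)$ and $H^d(\Omega)$ gives $\|u\|_{H^r(\Omega)}\le Cn^r\|u\|_H$. By the $\phi$-network form of Theorem A.2, another $K$ groups approximate $g_1-S$ uniformly on $B^d$ with error at most

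$$
Cn^rK^{-r/d}L^{-1}m^{-s}\le CL^{r/d-1}m^{-s}\le Cm^{-s}.
$$

**Step 4: Count the groups.** Replace each atom of $S$ by $d+2$ groups, with total uniform error at most $m^{-s}$. The resulting network has error at most $Cm^{-s}$. Its number of groups is at most

$$
2K+Cm^d\frac{\log L}{L}\le\frac{Cm^d}{\Gamma_d(m)}.
$$

Choose $m=c_1(N\Gamma_d(N))^{1/d}$ with $c_1$ small. For large $N$ we have $\Gamma_d(m)\ge c\,\Gamma_d(N)$, with $c$ independent of $c_1$. The network then has at most $N$ groups. ∎

## B Mathematical Proofs in Section 4.3

Throughout this appendix, $N$ is large and $\delta=N^{-8}$.

### B.1 A Polynomial Test for the Sign

Let $p_i,q_i$, for $1\le i\le N$, be real polynomials in one variable $t$, of degrees at most one and two respectively. Put $u_i=p_iq_i^{-1/2}$.

By induction, $q_i^{j+1/2}u_i^{(j)}$ is a polynomial of degree at most $j+1$ in $t$, and of degree at most $j+1$ in the coefficients. Hence the Wronskian of $u_1,\dots,u_k$ has the form

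$$
W_k=P_k\prod_{i\le k}q_i^{1/2-k}.\tag{7}
$$

Here $P_k$ is a universal polynomial, of degree at most $2k^2$ in $t$ and at most $k^2$ in the coefficients.

Let $Q=\prod_{k\le N}P_kq_k$, and let $\mathcal Z\subset\mathbb C$ be its zero set. If the $u_i$ are linearly independent, $\mathcal Z$ has at most $4N^3$ points. Multiplying any $p_i$ or $q_i$ by a nonzero constant leaves $\mathcal Z$ unchanged. An affine change of the variable $t$ transforms $\mathcal Z$ by the same change.

For $v\in[1,2]$, let $\mathcal C_v$ be the polygonal path from $0$ to $1$ through $\frac12+\mathrm iv$.

**Lemma B.1.** *For each $v\in[1,2]$, there is a real polynomial $\Pi_v$ of degree at most $CN^{22}$ in the coefficients of the $p_i$ and $q_i$ with the following property.*

*Suppose that $q_i(0)=1$ for all $i$ and that $\operatorname{dist}(\mathcal C_v,\mathcal Z)\ge\delta$. Let $f$ be the continuation of $\sum_iu_i$ along $\mathcal C_v$, starting from $q_i^{-1/2}(0)=1$. Suppose that $|f(1)-\sigma|<1/2$ for some $\sigma\in\{\pm1\}$, and that $|f|\le2$ on at least half of the interval $[1-\delta/10,1+\delta/10]$. Then $\operatorname{sign}\Pi_v=\sigma$.*

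*Proof.* **Step 1: Derive a differential system.** Set $W_0=1$ and $r_k=W_k'/W_k-W_{k-1}'/W_{k-1}$. The operator $(\partial-r_k)\cdots(\partial-r_1)$ annihilates $u_1,\dots,u_k$. Indeed, by induction the first $k-1$ factors form the monic operator annihilating $u_1,\dots,u_{k-1}$. That operator maps $u_k$ to $W_k/W_{k-1}$, which $\partial-r_k$ annihilates.

Put $y_0=f$ and $y_k=y_{k-1}'-r_ky_{k-1}$. Then $y_N=0$, so $Y=(y_0,\dots,y_{N-1})$ solves $Y'=AY$. The matrix $A$ has diagonal $r_1,\dots,r_N$, ones on the superdiagonal, and zeros elsewhere.

By (7), $W_k'/W_k$ is a sum of simple fractions with poles in $\mathcal Z$ and total absolute residue at most $4N^2$. Within distance $\delta/2$ of $\mathcal C_v$, we therefore have

$$
|r_k|\le16N^2/\delta,\qquad\|A\|\le17N^2/\delta .
$$

By Gronwall's inequality, the solution operator from a point of $\mathcal C_v$ to any point within distance $\delta/2$ has norm at most $B:=e^{9N^2}$.

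**Step 2: Bound $Y(1)$.** Let $S$ be the maximum of $|f|$ on the disc $|t-1|\le\delta/10$. Cauchy's estimate on $N$ nested discs gives

$$
|Y(1)|\le\sqrt N\,(26N^{10})^NS\le BS .
$$

Use the coordinate $z=10(t-1)/\delta$. By Step 1, $|f|\le B|Y(1)|$ for $|z|\le5$. By assumption, $|f|\le2$ on a subset of $[-1,1]$ of measure at least one.

Let $\kappa=30N^2$. Some translate of $\kappa^{-1}\mathbb Z$ meets this subset in at least $\kappa$ points. Interpolate $f$ at $\kappa$ of them. On $|z|\le1$, the absolute values of the Lagrange basis polynomials sum to at most $(4\kappa)^{\kappa-1}/(\kappa-1)!\le(4e)^\kappa$. Hermite's remainder formula on the circle $|z|=5$ then yields

$$
S\le2(4e)^\kappa+2^{1-\kappa}B\,|Y(1)| .
$$

Since $2^{1-\kappa}B^2\le1/2$, the two displayed inequalities imply $|Y(1)|\le e^{CN^2}$. This bound does not involve the size of the coefficients.

**Step 3: Approximate the solution operator.** Choose nodes $0=t_0,\dots,t_J=1$ along $\mathcal C_v$, including its corner, with steps at most $\delta/4$ and $J\le20N^8$. Applying Step 1 backwards gives $|Y(0)|\le B^J|Y(1)|$.

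Replace the solution operator of each step by its Taylor polynomial of degree $K=N^{11}$ at the initial node. By Cauchy's estimate, this polynomial has norm at most $2B$ and error at most $2^{-K}B$ at the next node. Applying these matrices successively to $Y(0)$ gives a vector $\tilde Y$ with

$$
|\tilde Y-Y(1)|\le J\,2^{-K}(2B)^J|Y(0)|\le2^{-N^{11}}e^{CN^{10}}<\tfrac12 .
$$

The real part of the first coordinate of $\tilde Y$ therefore has sign $\sigma$.

**Step 4: Bound the degree.** In this step, degrees refer to the coefficients of the $p_i$ and $q_i$. Both $Q$ and $QA$ are polynomial, of degree at most $2N^3$.

The $k$-th derivative of a solution operator at its initial point is $M_k/Q^k$, where

$$
M_0=I,\qquad M_{k+1}=QM_k'-kQ'M_k+M_k(QA).
$$

Thus $M_k$ is polynomial, of degree at most $2kN^3$. Similarly, $y_k=Q^{-k}\sum_iq_i^{-1/2}b_{ik}$, where

$$
b_{i0}=p_i,\qquad b_{i,k+1}=Qb_{ik}'-\Big(kQ'+\frac{Qq_i'}{2q_i}+Qr_{k+1}\Big)b_{ik}.
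$$

All square roots equal one at $t=0$. Hence $Q(0)^NY(0)$ is given by polynomials of degree at most $CN^4$.

The first coordinate of $\tilde Y$ is therefore a quotient $\mathcal N/\mathcal D$ of complex polynomials of degree at most $CJKN^3\le CN^{22}$. These polynomials depend only on $N$ and $v$. Under our hypotheses, $\mathcal D=Q(0)^N\prod_{j<J}Q(t_j)^K$ is nonzero. Since the coefficients of the $p_i$ and $q_i$ are real, $\Pi_v=\operatorname{Re}(\mathcal N\overline{\mathcal D})$ is the required polynomial. ∎

### B.2 Proof of Theorem 4.2

We use the following form of Warren's bound.

**Theorem B.1 (Warren, 1968; Goldberg and Jerrum, 1995).** *A family of $M\ge1$ real polynomials of degree at most $\Delta\ge1$ in $w$ variables takes at most $(8eM\Delta)^w$ sign vectors in $\{-1,0,1\}^M$.*

*Proof of Theorem 4.2.* The classes $\mathcal R_N$ increase with $N$, so it suffices to treat $\mathcal R_N$ for large $N$.

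**Step 1: Define the targets.** Choose a $d$-th power $M$ with $C_1N\log N\le M\le2^dC_1N\log N$, where $C_1$ will be fixed at the end. Divide a fixed cube inside $B^d$ into $M$ equal cubes, of side $h\asymp M^{-1/d}$. Let $I_1,\dots,I_M$ be the concentric cubes of side $h/2$. Their union $I$ has volume depending only on $d$.

For $\sigma\in\{\pm1\}^M$, a signed sum of disjoint rescaled bumps gives a smooth function $F_\sigma$ that equals $\sigma_j$ on $I_j$ and satisfies $ch^sF_\sigma\in\mathcal B^s$.

Suppose that for every $\sigma$ there is $f_\sigma\in\mathcal R_N$ such that

$$
G_\sigma=\{y\in I:|f_\sigma(y)-F_\sigma(y)|<1/2\}
$$

has measure greater than $0.99|I|$. We will derive a contradiction. This proves the theorem, since $\mathcal R_N$ is closed under scalar multiplication.

By a small perturbation, we may assume that in each $f_\sigma$ the $p_i$ are nonzero. We may also assume that the $q_i$ are pairwise non-proportional and positive definite as quadratic forms in $(x,1)$. The perturbed functions converge almost everywhere, so Fatou's lemma preserves the bound on $|G_\sigma|$.

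**Step 2: Show that most lines are good.** Fix $\sigma$. Independently and uniformly, draw $x$ from the unit ball centered at $(4,0,\dots,0)$, $y$ from $I$, and $v$ from $[1,2]$. Then $2\le|x-y|\le6$. Restrict the terms of $f_\sigma$ to the line $t\mapsto x+t(y-x)$.

Each restricted $q_i$ has two simple, non-real, conjugate roots. Almost surely, these pairs of roots are distinct and no restricted $p_i$ vanishes identically. Continuation around a root then changes the sign of exactly one term. The terms are therefore linearly independent, and $|\mathcal Z|\le4N^3$.

Call $(x,y,v)$ *good for $\sigma$* if:

- $\operatorname{dist}(\mathcal C_v,\mathcal Z)\ge\delta$;
- $y\in G_\sigma$;
- $y+\tau(y-x)\in G_\sigma$ for at least half of the $\tau\in[-\delta/10,\delta/10]$.

Consider the first condition. Fix $x$ and write $y=x+re$ with $|e|=1$. The set $r\mathcal Z$ does not depend on $r$. Thus $\operatorname{dist}(1,\mathcal Z)<N^{-4}$ confines $r$ to a set of length $O(1/N)$. Integrating in polar coordinates shows that this event has probability $O(1/N)$. Exchanging $x$ and $y$ gives the same bound for the event $\operatorname{dist}(0,\mathcal Z)<N^{-4}$.

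Outside these two events, a given point of $\mathcal Z$ lies within $\delta$ of $\mathcal C_v$ only for a set of $v$ of length $O(\delta N^4)=O(N^{-4})$. A union bound shows that the first condition fails with probability $O(1/N)$.

The second condition fails with probability at most $0.01$.

For the third condition, fix $x$ and $\tau$. The map $y\mapsto y+\tau(y-x)$ has Jacobian $1+o(1)$ and moves points by at most $\delta=o(h)$. The image of $y$ therefore lies outside $G_\sigma$ with probability at most $0.01+o(1)$. By Markov's inequality, the third condition fails with probability at most $0.02+o(1)$.

The total failure probability is less than $1/20$ for large $N$.

**Step 3: Fix the lines.** Now draw $x$, $v$ and one uniform point $y_j\in I_j$ for each $j$. Call $j$ good for $\sigma$ if $(x,y_j,v)$ is good for $\sigma$. By Step 2, the expected proportion of bad pairs $(\sigma,j)$ is less than $1/20$. Hence we can fix $x,v,y_1,\dots,y_M$ so that at least $2^{M-1}$ vectors $\sigma$ have at most $M/10$ bad indices.

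**Step 4: Express the signs by polynomials.** Rescale each pair $(p_i,q_i)$ so that $q_i(x)=1$, without changing $p_i/\sqrt{q_i}$. Let $\theta$ be the vector of all their coefficients. It has at most $CN$ entries. The restrictions $p_{ij},q_{ij}$ to the $j$-th line have coefficients linear in $\theta$, and $q_{ij}(0)=1$.

Set $\varsigma_{ij}=-1$ if $q_{ij}$ has a root in the triangle with vertices $0$, $\frac12+\mathrm iv$ and $1$. Set $\varsigma_{ij}=1$ otherwise. The triangle contains at most one root of $q_{ij}$.

Let $j$ be good for $\sigma$. The continuation of $q_{ij}^{-1/2}$ along $\mathcal C_v$ equals $\varsigma_{ij}$ times the positive branch near $t=1$. So the continuation of $\sum_i\varsigma_{ij}p_{ij}q_{ij}^{-1/2}$ agrees with the restriction of $f_\sigma$ for real $t$ with $|t-1|<\delta$. Since $|f_\sigma|\le2$ on $G_\sigma$, Lemma B.1 gives

$$
\sigma_j=\operatorname{sign}\Pi_v\big((\varsigma_{ij}p_{ij},q_{ij})_{i\le N}\big).\tag{8}
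$$

**Step 5: Count.** By the Tarski–Seidenberg theorem, having a root in the triangle is a fixed semialgebraic condition on $v$ and the coefficients of $q_{ij}$. The array $(\varsigma_{ij})$ is thus determined by the signs of $O(NM)$ polynomials of bounded degree in $\theta$. By Theorem B.1, there are at most $(CNM)^{CN}$ such arrays.

For each array, Theorem B.1 shows that the right-hand sides of (8), for $j\le M$, form at most $(CN^{22}M)^{CN}$ different vectors. Each such vector is within Hamming distance $M/10$ of at most $\sum_{i\le M/10}\binom Mi\le2^{M/2}$ elements of $\{\pm1\}^M$. Step 3 therefore gives

$$
2^{M-1}\le(CN^{23}M^2)^{CN}\,2^{M/2}.
$$

For large $N$ we have $M\le N^2$, so this inequality implies $M\le C_2N\log N$, with $C_2$ independent of $C_1$. Choosing $C_1>C_2$ gives the contradiction. ∎
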